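\documentclass[aps,prb,onecolumn,notitlepage]{revtex4}
\usepackage{amssymb}
\usepackage{amsmath}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\disc}{disc}

\begin{document}

\title{Chaotic Scattering with Four Leads, but Not with Three, Fixes the Two-Lead\\
Delay-Time and Thermopower Distributions of Orthogonally Invariant Scatterers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study scatterers of $M$ sites, coupled to one-dimensional leads, whose real Hamiltonian has an orthogonally invariant distribution. We show that the distribution of the scattering matrix for $(k+1)N$ leads, at the Fermi energy alone, determines the joint distribution of the $N$-lead scattering matrix and of its first $k$ energy derivatives. For large $M$, one lead fewer does not suffice. In particular, the two-lead delay-time and thermopower distributions of the Cauchy ensemble hold for every invariant ensemble which yields the circular orthogonal ensemble with four leads. In the other direction, we construct an invariant ensemble which has exactly the three-lead scattering distribution of the Cauchy ensemble at each energy, and the same level correlations up to fourth order, but different delay-time and thermopower distributions. Both differences stay bounded away from zero as $M\to\infty$, in the bulk of the band and down to distances of order $M^{-2/3}$ from its edges.
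\end{abstract}
\maketitle

\section{Introduction}

At low temperature, the conductance of a quantum dot depends only on its scattering matrix $S$ at the Fermi energy $E_F$. The thermopower, whose mesoscopic fluctuations have been measured in chaotic dots~\cite{godijn}, involves the energy derivative of $S$ as well. For two single-mode leads, its dimensionless form is
\begin{equation}
\sigma=\frac{\Delta_F}{2\pi}\,\frac1T\frac{dT}{dE},
\end{equation}
where $T$ is the transmission and $\Delta_F$ is the mean level spacing at $E_F$. The same derivative gives the delay-times $\tau_j$, the eigenvalues of $Q=-i\hbar S^{-1}\partial S/\partial E$. We measure them in units of the Heisenberg time, $\tilde\tau_j=\tau_j\Delta_F/2\pi\hbar$.

The scattering is called chaotic when $S(E_F)$ belongs to the circular orthogonal ensemble (COE). The distributions of $\tilde\tau_j$ and $\sigma$ were derived in the wide band limit~\cite{bfb,vlsb} from a stronger hypothesis, namely a Gaussian ensemble for the Hamiltonian $H$. Abbout, Fleury, Pichard and Muttalib~\cite{afpm} went beyond this limit by attaching tight-binding leads (hopping $t$) to a scatterer of $M$ sites. They drew $H$ from the Cauchy ensemble $\mathcal C(M,E_F/2,\Gamma_F)$, where $\Gamma_F=t\sqrt{1-(E_F/2t)^2}$ and $\mathcal C(M,\epsilon,\Gamma)$ has the density
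\begin{equation}
P(H)\propto\det\left[(H-\epsilon)^2+\Gamma^2\right]^{-(M+1)/2}.
\end{equation}
This gives $S(E_F)\in COE$ for every $M$. They found numerically that the distributions of $\tilde\tau$ and $\sigma$ have limits as $M\to\infty$ which depend only on $\alpha=\Gamma_F^2/(\Delta_Ft)$. These limits interpolate between the bulk laws ($\alpha\to\infty$) and edge laws ($\alpha\to0$), which were obtained analytically~\cite{afpm,abbout}. They also noted that the Cauchy ensemble is sufficient for chaotic scattering, but may not be necessary when $M>2$. It thus remained open whether the $\alpha$-dependent distributions follow from chaotic scattering or belong to this particular ensemble.

Some restriction on $H$ is needed to make this a real question. The matrix $S(E_F)$ depends on one block of the resolvent of $H$, while $\partial S/\partial E$ involves other entries, which could be chosen at will. We therefore keep the orthogonal invariance of the Cauchy and Gaussian ensembles, and leave the distribution of the energy levels free.

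In this paper, we show that the answer is decided by the number of leads for which the scattering is chaotic. If an invariant scatterer is chaotic at $E_F$ when four leads are attached, its two-lead delay-time and thermopower distributions are exactly those of Ref.~\onlinecite{afpm}. With three leads, and a fortiori with two, both conclusions fail, even when $M\to\infty$ at any fixed $\alpha>0$ or in the bulk. More generally, we find that $(k+1)N$ leads are sufficient, and for large $M$ necessary, to fix the joint distribution of an $N$-lead scattering matrix and of its first $k$ derivatives.

Earlier calculations of the distribution of $Q$, including those for non-ideal contacts~\cite{gst}, start from a specified ensemble. This distribution is usually regarded as information which the statistics of $S$ at one energy do not contain (see Sec.~3.5 of Ref.~\onlinecite{fs}). Our first result shows that they do contain it for invariant ensembles, once the number of leads is doubled. The closest precedent for the lower bound concerns a single lead. Mello~\cite{mello} and Aizenman and Warzel~\cite{aw} showed that a diagonal element of the resolvent has a Cauchy distribution for very general level statistics, so that chaotic scattering with one lead says little about the spectrum. This corresponds to $N=k=1$, and their argument does not produce the COE with two or more leads. One of our tools, the use of Gaussian couplings to turn a block of the resolvent into a ratio of characteristic polynomials, is taken from Refs.~\onlinecite{fkn,fn}.

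\section{Scattering with an Arbitrary Number of Leads}
\label{sec:model}

We set $t=\hbar=1$ and fix $E_F\in(-2,2)$. An ensemble of real symmetric $M\times M$ matrices $H$ is called \textit{invariant} if $H$ and $OHO^{\top}$ have the same distribution for every orthogonal $O$. We always assume that $E_F$ is almost surely not an eigenvalue.

Let $n\le M$ leads be attached to the sites $1,\dots,n$, and let $[B]_n$ denote the upper left $n\times n$ block of a matrix $B$. With $\Gamma(E)=\sqrt{1-E^2/4}$, the scattering matrix of Ref.~\onlinecite{afpm} reads
\begin{equation}
S_n(E)=\frac{1-iX(E)}{1+iX(E)},\qquad X(E)=\frac{[(E-H)^{-1}]_n-E/2}{\Gamma(E)}.
\label{S}
\end{equation}
Knowing $S_n(E)$ is the same as knowing $[(E-H)^{-1}]_n$, which also gives the scattering matrices for fewer leads. It is convenient to replace $H$ by
\begin{equation}
A=\frac{(E_F-H)^{-1}-E_F/2}{\Gamma_F}.
\label{A}
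\end{equation}
Three properties of the Cauchy ensembles are proved in Ref.~\onlinecite{brouwer}. Inversion maps $\mathcal C(M,\epsilon,\Gamma)$ to the Cauchy ensemble whose center and width are divided by $\epsilon^2+\Gamma^2$. A diagonal block is again a Cauchy matrix, with the same center and width. Finally, $(1-iX)/(1+iX)\in COE$ if and only if $X\in\mathcal C(n,0,1)$. Hence
\begin{equation}
H\in\mathcal C(M,E_F/2,\Gamma_F)\Leftrightarrow A\in\mathcal C(M,0,1)
\ \Rightarrow\ [A]_n\in\mathcal C(n,0,1)\Leftrightarrow S_n(E_F)\in COE .
\label{cauchy}
\end{equation}
Hereafter, ``the Cauchy ensemble'' means this one. We use its values $\Delta_F=\pi/(M\Gamma_F)$ and $\alpha=M\Gamma_F^3/\pi$ throughout.

The $l$th derivative of $(E-H)^{-1}$ at $E_F$ is a polynomial of degree $l+1$ in $A$. Therefore the two collections
\begin{equation}
\mathbf S_{N,k}=\left(S_N,\partial_ES_N,\dots,\partial_E^kS_N\right)_{E=E_F}
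\qquad\text{and}\qquad
X_l=M^{1-l}[A^l]_N\quad(1\le l\le k+1)
\label{jet}
\end{equation}
are one-to-one functions of each other.

For $N=2$, we write $X=X_1$ and $Y=X_2$. Differentiating Eq.~(\ref{S}) gives $\partial_EX(E_F)=-M\Gamma_FZ$, where
\begin{equation}
Z=Y-\kappa X+\kappa',\qquad \kappa=\frac{E_F}{4\pi\alpha}-\frac{E_F}{M\Gamma_F},\qquad \kappa'=\frac{E_F^2+2}{4M\Gamma_F^2}.
\label{Z}
\end{equation}
Moreover, $Q=-2(1-iX)^{-1}(\partial_EX)(1+iX)^{-1}$ and $T=4X_{12}^2/\det(1+X^2)$. In terms of $R=(1+X^2)^{-1}$, we get
\begin{equation}
\{\tilde\tau_1,\tilde\tau_2\}=\text{eigenvalues of }R^{1/2}ZR^{1/2},\qquad
\sigma=-\frac{Y_{12}}{X_{12}}+\kappa+\tr(XRZ).
\label{obs}
\end{equation}
If $\alpha\ge\alpha_0>0$, then $M\Gamma_F\ge M\Gamma_F^2\ge M^{1/3}(\pi\alpha_0)^{2/3}$. Thus $\kappa$ and $\kappa'$ are bounded, and $\kappa'\to0$ as $M\to\infty$. The delay-times plotted in Ref.~\onlinecite{afpm} differ from ours by the constant $1/(2M\Gamma_F^2)$, which changes none of the statements below.

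\section{Fixed Leads and Gaussian Couplings}
\label{sec:gauss}

Let $E_1,\dots,E_M$ be the levels of an invariant ensemble, and let $f_1,\dots,f_r$ be real functions. For real symmetric $n\times n$ matrices $J_1,\dots,J_r$, with $n\le M$, we define
\begin{equation}
\Phi(J)=\Big\langle\prod_{j=1}^M\det\Big(1-2i\sum_lJ_lf_l(E_j)\Big)^{-1/2}\Big\rangle ,
\label{Phi}
\end{equation}
taking the principal square root of each eigenvalue. We shall use the following equivalence in both directions: \textit{the function $\Phi$ and the joint distribution of the blocks $[f_l(H)]_n$ determine each other.}

To prove it, let $G$ be an $M\times n$ matrix, independent of $H$, whose rows are independent centered Gaussian vectors of covariance $\Lambda>0$. A Gaussian integration in the eigenbasis of $H$ shows that the matrices $G^{\top}f_l(H)G$ have the joint characteristic function $\Phi(\Lambda^{1/2}J\Lambda^{1/2})$. In the polar decomposition $G=VW^{1/2}$, the frame $V$ is uniformly distributed and independent of the Wishart matrix $W=G^{\top}G$. By invariance, the matrices $V^{\top}f_l(H)V$ are distributed as the blocks $[f_l(H)]_n$. If $\chi$ denotes the characteristic function of these blocks, we obtain
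\begin{equation}
\Phi(\Lambda^{1/2}J\Lambda^{1/2})=\frac{c_{M,n}}{(\det\Lambda)^{M/2}}\int_{W>0}dW\,(\det W)^{(M-n-1)/2}\,e^{-\frac12\tr\Lambda^{-1}W}\,\chi(W^{1/2}JW^{1/2}).
\end{equation}
Setting $\Lambda=1$ gives $\Phi$ in terms of $\chi$. Conversely, for fixed $J$, the integral is a Laplace transform in $\Lambda^{-1}$. It determines the bounded continuous function $W\mapsto\chi(W^{1/2}JW^{1/2})$, whose value at $W=1$ is $\chi(J)$.

\section{Distributions Fixed by Chaotic Scattering}
\label{sec:rigid}

In this section, we prove that additional leads can replace energy derivatives.

\medskip\noindent
\textbf{(A)} \textit{Let $N,k\ge1$ and $n=(k+1)N\le M$. Two invariant ensembles with the same distribution of $S_n(E_F)$ have the same distribution of $\mathbf S_{N,k}$.}
\medskip

Let $x_j$ be the eigenvalues of $A/M$, and consider
\begin{equation}
\Psi(w_1,\dots,w_n)=\Big\langle\prod_{j=1}^M\prod_{a=1}^n(1-w_ax_j)^{-1/2}\Big\rangle ,
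\end{equation}
where each $w_a$ is either zero or non-real. For real $x$ and non-real $w$, the number $1-wx$ is never negative and $|1-wx|\ge|\mathrm{Im}\,w|/|w|$. Hence $\Psi$ is analytic in each non-zero variable, in both half-planes. By Sec.~\ref{sec:gauss} with $r=1$ and $J_1$ diagonal, the distribution of $[A]_n$ determines $\Psi$ when all the $w_a$ lie on the imaginary axis. Analytic continuation in one variable at a time then determines $\Psi$ everywhere.

Now let $J_1,\dots,J_{k+1}$ be real symmetric $N\times N$ matrices. The polynomial $\det(1-2i\sum_lJ_lx^l)$ has degree at most $n$, equals $1$ at $x=0$ and has no real zero. It can therefore be written as
\begin{equation}
\det\Big(1-2i\sum_{l=1}^{k+1}J_lx^l\Big)=\prod_{a=1}^{n}(1-w_ax),
\end{equation}
with each $w_a$ zero or non-real. The inverse square roots of the two sides agree for real $x$, by continuity from $x=0$. Thus $\Psi$ gives the function (\ref{Phi}) of the blocks $[(A/M)^l]_N=X_l/M$. By the converse part of Sec.~\ref{sec:gauss}, it determines their joint distribution. This proves (A).

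Taking $N=2$ and $k=1$, and comparing with Eq.~(\ref{cauchy}), we obtain for every invariant ensemble with $M\ge4$
\begin{equation}
S_4(E_F)\in COE\ \Rightarrow\ (S_2,\tilde\tau_1,\tilde\tau_2,\sigma)\text{ is distributed as in the Cauchy ensemble}.
\label{four}
\end{equation}
The implication survives if the scattering is only asymptotically chaotic.

\medskip\noindent
\textbf{(B)} \textit{Let $M\to\infty$, with $E_F$ convergent and $\alpha$ tending to a limit in $(0,\infty]$. For any sequence of invariant ensembles such that $S_4(E_F)$ tends to the COE in distribution, $(S_2,\tilde\tau_1,\tilde\tau_2,\sigma)$ converges in distribution. The limit is the same as for the Cauchy ensemble.}
\medskip

Write the first two rows of $A$ as $(X,B)$, so that $Y=X^2/M+Y_0$ with $Y_0=BB^{\top}/M$. Let $B_0$ consist of the first two columns of $B$. The pair $(X,B_0)$ is part of $[A]_4$, which tends to $\mathcal C(4,0,1)$. By invariance under rotations of the last $M-2$ sites, $(X,Y_0,B_0)$ is distributed as $(X,Y_0,Y_0^{1/2}G_M)$. Here $G_M/\sqrt M$ is a $2\times2$ block of an independent uniform orthogonal matrix of size $M-2$, so that $G_M$ tends to a matrix of independent standard Gaussian variables.

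Since $B_0$ and $G_M^{-1}$ are bounded in probability, so is $Y_0$. Every subsequential limit of $(X,Y_0)$ satisfies
\begin{equation}
\left\langle e^{i\tr JX-\frac12\tr(CC^{\top}Y_0)}\right\rangle=\lim_{M\to\infty}\left\langle e^{i\tr JX+i\tr C^{\top}B_0}\right\rangle
\end{equation}
for all real $2\times2$ matrices $C$ and symmetric $J$. The right side depends only on $\mathcal C(4,0,1)$. The left side is a Fourier-Laplace transform, which determines the limit. Hence $(X,Y)$ converges to a limit independent of the ensembles. The parameters $\kappa,\kappa'$ converge too, and the functions (\ref{obs}) are continuous outside the set $X_{12}=0$, which has zero limiting probability. This proves (B).

\section{An Ensemble which $n$ Leads Cannot Detect}
\label{sec:example}

It is easy to see that the Cauchy ensemble is not necessary for $S_n(E_F)\in COE$ when $M>n$. Let $e_{n+1}$ be the sum of the principal minors of order $n+1$, and let $\varphi\neq0$ be a smooth invariant function of compact support. Adding a small multiple of $e_{n+1}(\partial/\partial A)\varphi$ to the density of $A$ leaves its Fourier transform unchanged on matrices of rank at most $n$. This is the known failure of the Cram\'er-Wold theorem for directions confined to an algebraic hypersurface~\cite{cfr}. However, it controls only one energy, and nothing guarantees that an effect remains as $M\to\infty$. Our construction meets both requirements.

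\medskip\noindent
\textbf{(C)} \textit{Let $N,k\ge1$ and $n=(k+1)N-1$. There are $M_0$ and $c>0$ such that, for every $M\ge M_0$ and every $E_F$, some invariant ensemble has the following properties.}

\textit{(i) Its density is between $1/2$ and $3/2$ times the Cauchy density.}

\textit{(ii) For each $E\in(-2,2)$, $S_n(E)$ is distributed exactly as in the Cauchy ensemble. In particular, $S_n(E_F)\in COE$.}

\textit{(iii) Its level correlation functions of orders $1,\dots,n+1$ are those of the Cauchy ensemble.}

\textit{(iv) The distributions of $\mathbf S_{N,k}$ in the two ensembles are at total variation distance at least $c$.}

\subsection{Construction}

We describe the spectrum by the eigenvalues $y_j$ of $MA^{-1}$. Each $y_j$ is a fractional linear function of $E_j$, and $y_j\simeq\pi(E_F-E_j)/\Delta_F$ near $E_F$. In the Cauchy ensemble, the distribution $P_M$ of the set $\{y_j\}$ does not depend on $E_F$.

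We shall modify the distribution of $m=2n+2$ levels. Let $I_1<\dots<I_m$ be disjoint compact intervals in $[-1,1]\setminus\{0\}$. Appendix~\ref{app:room} shows that, for all large $M$,
\begin{equation}
P_M\ \ge\ c_0\,\mathbf 1_{I_1\times\dots\times I_m}(y)\,dy_1\cdots dy_m\,\rho_M(d\eta),
\label{room}
\end{equation}
with $c_0>0$ independent of $M$. Here $\rho_M$ is a probability distribution for the set $\eta$ of the other $M-m$ levels. These levels lie in $|y|\ge2$ and satisfy
\begin{equation}
\Big|\sum_{y\in\eta}y^{-1}\Big|\le C_0,\qquad \sum_{y\in\eta}y^{-2}\le C_0 .
\label{tame}
\end{equation}
The constant $C_0$ depends only on $m$, and $\rho_M$ does not depend on the intervals.

Let $\varphi_j\ge0$ be smooth, supported in $I_j$ and of integral one. We introduce the $m$ operators
\begin{equation}
(L_1,\dots,L_m)=\left(1,\,y,\dots,y^{n-1},\ \partial_y,\,y\partial_y,\dots,y^{n+1}\partial_y\right)
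\end{equation}
and the function $h(y_1,\dots,y_m)=\det[(L_i^*\varphi_j)(y_j)]$, where $L_i^*$ is the formal adjoint. For a locally absolutely continuous function $f$, integration by parts in each column gives
\begin{equation}
D[f]\equiv\int dy\,h(y)\prod_{j=1}^mf(y_j)=\int dy\,\det[(L_if)(y_j)]\prod_{j=1}^m\varphi_j(y_j).
\label{D}
\end{equation}
If $f$ obeys a first-order equation with polynomial coefficients of low degree, the rows of the last determinant are linearly dependent:
\begin{equation}
q_1f'=q_0f,\quad q_1\ne0,\quad\deg q_1\le n+1,\quad\deg q_0\le n-1\quad\Rightarrow\quad D[f]=0 .
\label{ode}
\end{equation}
In particular, $D[1]=0$. The new spectral distribution is $P_M+\delta P$, where
\begin{equation}
\delta P=\varepsilon\,h(y)\,dy\,\rho_M(d\eta),
\label{deltaP}
\end{equation}
and $\varepsilon>0$ is a constant with $\varepsilon\sup|h|\le c_0/2$. We give $A$ uniformly distributed eigenvectors and recover $H$ from Eq.~(\ref{A}). This defines an invariant ensemble, and Eq.~(\ref{room}) gives (i). We write $\delta\langle F\rangle$ for the integral against $\delta P$ of the average of $F$ at fixed spectrum. For bounded $F$, it is the difference between the two ensemble averages.

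\subsection{Quantities which do not change}

Fix $E$. We have $(E-E_j)^{-1}=\ell_1(y_j)/\ell_0(y_j)$ for two linearly independent real polynomials $\ell_0,\ell_1$ of degree at most one. By Sec.~\ref{sec:gauss}, the distribution of $S_n(E)$ is determined by the averages of $\prod_jf(y_j)$, where
\begin{equation}
f(y)=\prod_{a=1}^n\left(1-2it_a\frac{\ell_1(y)}{\ell_0(y)}\right)^{-1/2},\qquad
\frac{f'}{f}=\sum_{a=1}^n\frac{it_a(\ell_1'\ell_0-\ell_1\ell_0')}{\ell_0\,(\ell_0-2it_a\ell_1)},
\end{equation}
and the $t_a$ are real and not all zero. The function $f$ is smooth except at a zero $y_0$ of $\ell_0$. There it tends to zero and $f'=O(|y-y_0|^{-1/2})$, so that $f$ is locally absolutely continuous. The numerators in $f'/f$ are constants. Hence Eq.~(\ref{ode}) applies with $q_1=\ell_0\prod_a(\ell_0-2it_a\ell_1)$. The change of the average is proportional to $D[f]=0$, which proves (ii).

Integrating $h$ over $y_j$ replaces its $j$th column by a vector whose last $n+2$ entries vanish. Any $n+1$ such vectors are linearly dependent. Thus $h$ is orthogonal to every function of at most $m-(n+1)=n+1$ of its variables, which proves (iii). In particular, the new ensemble has the same $\Delta_F$ and the same $\alpha$ as the Cauchy ensemble.

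\subsection{Quantities which change}
\label{sec:change}

At fixed spectrum, the polar decomposition of Sec.~\ref{sec:gauss} allows us to write
\begin{equation}
X_l=\Omega\hat X_l\Omega,\qquad \hat X_l=\sum_{j=1}^M\frac{g_jg_j^{\top}}{y_j^{\,l}},\qquad \Omega=\Big(\frac1M\sum_{j=1}^Mg_jg_j^{\top}\Big)^{-1/2},
\label{hat}
\end{equation}
where the $g_j$ are independent standard Gaussian vectors of length $N$. On the spectra which carry $\delta P$, the mean and the variance of $\hat X_l$ are bounded uniformly in $M$, by Eq.~(\ref{tame}). Since $\hat X_l$ is quadratic in Gaussian variables, each of its moments is then bounded too. Moreover, $\Omega\to1$ in probability, and the total mass of $|\delta P|$ is at most $1/2$. Therefore
\begin{equation}
\delta\langle F(X_1,\dots,X_{k+1})\rangle-\delta\langle F(\hat X_1,\dots,\hat X_{k+1})\rangle\to0\qquad(M\to\infty)
\label{replace}
\end{equation}
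for bounded continuous $F$. The convergence is uniform if $F$ also depends, with joint continuity and a common bound, on parameters in a compact set.

At fixed spectrum, the characteristic function of the $\hat X_l$ is $\prod_jf_J(y_j)$, with
\begin{equation}
f_J(y)=\det\Big(1-2i\sum_{l=1}^{k+1}J_ly^{-l}\Big)^{-1/2},\qquad f_J(y)^2=\frac{y^{n+1}}{p_J(y)} .
\label{fJ}
\end{equation}
Here $p_J$ is a monic polynomial of degree $n+1$. In general, the function $f_J$ has one more singular point than Eq.~(\ref{ode}) allows. Appendix~\ref{app:det} evaluates $D[f_J]$ and gives
\begin{equation}
\delta\Big\langle e^{i\sum_l\tr J_l\hat X_l}\Big\rangle=c_1\,p_J(0)^2\,\disc(p_J)\;\Phi_M(J)\int\omega(dy)\prod_{j=1}^mf_J(y_j)^3 .
\label{master}
\end{equation}
In this formula, $\disc$ is the discriminant, $c_1\ne0$ is real, and $\omega$ is the probability measure
\begin{equation}
\omega(dy)\propto\prod_{i<j}(y_j-y_i)\prod_j|y_j|^{-n-2}\varphi_j(y_j)\,dy .
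\label{omega}
\end{equation}
The only factor which depends on $M$ is the characteristic function $\Phi_M(J)=\int\rho_M(d\eta)\prod_{y\in\eta}f_J(y)$. By Eq.~(\ref{tame}), it satisfies
\begin{equation}
|\Phi_M(J)|\le1,\qquad|\Phi_M(J)-1|\le C_1|J|,
\label{PhiM}
\end{equation}
where $|J|^2=\sum_l\tr J_l^2$ and $C_1$ depends only on $N$ and $k$.

Take $J_1=\dots=J_k=0$ and $J_{k+1}=s\,\mathrm{diag}(1,2,\dots,N)$. Then $p_J(y)=\prod_{a=1}^N(y^{k+1}-2isa)$ has simple non-zero roots. For a small fixed $s>0$, the last two factors in Eq.~(\ref{master}) have modulus at least $1/2$ for every $M$. The left side is thus bounded away from zero. Together with Eqs.~(\ref{replace}) and (\ref{jet}), this proves (iv).

\section{Non-Universal Thermopower and Delay-Time Distributions}
\label{sec:two}

We now take $N=2$ and $k=1$, so that $n=3$ and $m=8$. Statement (C) concerns the joint distribution of $S_2$ and $\partial_ES_2$. It remains to show that the two marginal distributions studied in Ref.~\onlinecite{afpm} are affected.

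\medskip\noindent
\textbf{(D)} \textit{For $N=2$ and $k=1$, the ensembles of} (C) \textit{can be chosen so that the following holds. For every $\alpha_0>0$ there are bounded Lipschitz functions $\psi_1,\psi_2$ and constants $c>0$ and $M_1$ such that}
\begin{equation}
|\delta\langle\psi_1(\sigma)\rangle|\ge c,\qquad|\delta\langle\psi_2(\tilde\tau_1)+\psi_2(\tilde\tau_2)\rangle|\ge c
\qquad\text{\textit{whenever }}M\ge M_1,\ \alpha\ge\alpha_0 .
\label{main}
\end{equation}

Thus neither distribution tends to the limit found in (B), although the scattering at $E_F$ is exactly chaotic with one, two or three leads. We denote by $\hat\sigma$ and $\hat\tau_j$ the functions (\ref{obs}) evaluated at $(\hat X,\hat Y)=(\hat X_1,\hat X_2)$. The estimates below are uniform in $M$, in $\alpha\ge\alpha_0$ and in the spectra which carry $\delta P$.

\subsection{Thermopower}

We show that the amplitude of the $\sigma^{-2}$ tail changes, whatever the intervals $I_j$. Condition on the spectrum and on the first components $g_{j1}$, and set $v_l=\sum_jg_{j1}^2y_j^{-l}$. The pair $(\hat X_{12},\hat Y_{12})$ is then centered Gaussian, with characteristic function
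\begin{equation}
\chi(a,b)=\exp\left[-\tfrac12(a^2v_2+2abv_3+b^2v_4)\right].
\end{equation}
The ratio $\xi=\hat Y_{12}/\hat X_{12}$ is therefore Lorentzian, with center $v_3/v_2$ and width $\gamma=\sqrt{v_2v_4-v_3^2}/v_2$. Both are bounded in modulus by $\max_j|y_j|^{-1}$. Hence $|\xi|>s$ has conditional probability $2\gamma/(\pi s)+O(s^{-2})$. The remainder $\hat\sigma+\xi$ has a bounded fourth moment, so that it exceeds $\sqrt s$ in modulus with probability $O(s^{-2})$. Comparing the event $|\hat\sigma|>s$ with the events $|\xi|>s\pm\sqrt s$, we get
\begin{equation}
\delta\langle\mathbf 1_{|\hat\sigma|>s}\rangle=\frac{2}{\pi s}\,\delta\langle\gamma\rangle+O(s^{-3/2}).
\label{tail}
\end{equation}

To calculate $\delta\langle\gamma\rangle$, we use
\begin{equation}
\int\frac{db}{b^2}\int da\,[\chi(a,0)-\chi(a,b)]=\sqrt{\frac{2\pi}{v_2}}\int\frac{db}{b^2}\left(1-e^{-b^2v_2\gamma^2/2}\right)=2\pi\gamma .
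\label{width}
\end{equation}
Eight levels lie in $[-1,1]$, so that $v_2\ge\sum_{j\le8}g_{j1}^2$ and $v_2^{-1/2}$ has a bounded mean. We may therefore exchange $\delta\langle\cdot\rangle$ with the integral over $a$. We may also exchange it with the integral over $b$, whose integrand is non-negative and whose value is bounded.

Now $\delta\langle\chi(a,b)\rangle$ is given by Eq.~(\ref{master}), where $J_1$ and $J_2$ have zero diagonal and off-diagonal entries $a/2$ and $b/2$. In that case
\begin{equation}
p_J(y)=y^4+(ay+b)^2=\prod_\pm\left[y^2\pm i(ay+b)\right].
\end{equation}
The two factors have discriminants $-a^2\mp4ib$ and resultant $-4b^2$. Hence $p_J(0)^2\disc(p_J)=16\,b^8(a^4+16b^2)$. This vanishes at $b=0$, and Eq.~(\ref{width}) becomes
\begin{equation}
\delta\langle\gamma\rangle=-\frac{8c_1}{\pi}\iint da\,db\;b^6(a^4+16b^2)\,\Phi_M(J)\int\omega(dy)\prod_{j=1}^8f_J(y_j)^3 .
\end{equation}
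Here $f_J(y)=[1+(a/y+b/y^2)^2]^{-1/2}$ is positive, and so is $\Phi_M(J)$. No cancellation can occur. Keeping only a fixed neighborhood of the origin in which $\Phi_M\ge1/2$, we find that $|\delta\langle\gamma\rangle|$ is bounded below uniformly in $M$.

Let $\psi_1(\sigma)=\int_1^2dv\,\mathbf 1_{|\sigma|>vs}$. Equation~(\ref{tail}) shows that $|\delta\langle\psi_1(\hat\sigma)\rangle|$ is bounded below if $s$ is fixed and large enough. As a function of $(X,Y,\kappa,\kappa')$, $\psi_1(\sigma)$ is continuous except at $X_{12}=0$. The density of $\hat X_{12}$ is bounded by the mean of $(2\pi v_2)^{-1/2}$, so that a small neighborhood of this set has uniformly small probability. Equation~(\ref{replace}) therefore still applies, and gives the first inequality in (\ref{main}).

\subsection{Delay-times}

Since $|\tilde\tau_j|\le\|Z\|$, all moments of $\hat\tau_j$ with respect to $|\delta P|$ are bounded. (The corresponding moments of the two ensembles need not exist.) In Appendix~\ref{app:six}, we choose the intervals $I_j$ so that
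\begin{equation}
\left|\delta\langle\hat\tau_1^6+\hat\tau_2^6\rangle\right|\ge c_2>0
\label{six}
\end{equation}
for all large $M$ and all $\kappa,\kappa'$. Replacing $\tau^6$ by $\psi_2(\tau)=\min(\tau^6,s^6)$ causes an error of at most $\tau^{12}/s^6$. For a large fixed $s$, the lower bound thus holds for $\psi_2$, with $c_2/2$ in place of $c_2$. Equation~(\ref{replace}) then gives the second inequality in (\ref{main}), and completes the proof of (D).

\section{Summary and Conclusions}

We have determined how many leads must see chaotic scattering for the results of the Cauchy model to extend to all orthogonally invariant ensembles. For the two-lead delay-time and thermopower distributions, four leads at the Fermi energy are enough, exactly at finite $M$ and also asymptotically. Three leads are not enough, even if their scattering distribution is prescribed at each energy together with the first four level correlation functions. The failure persists as $M\to\infty$ for every $\alpha\in(0,\infty]$, which includes the bulk limit. It does not concern the limit $\alpha\to0$, where the term $\kappa X$ dominates Eq.~(\ref{Z}). For $N$ leads and $k$ derivatives, the threshold is $(k+1)N$.

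Our lower bounds are independent of $M$, but we have not estimated their numerical values, which may be very small. Moreover, like the Cauchy ensemble itself, our example is adapted to the chosen $E_F$. This leaves two questions. How large can the change of the thermopower distribution be among invariant ensembles which are chaotic for two leads? Can such a change occur for level statistics which are invariant under energy translations?

\appendix

\section{A lower bound for the Cauchy spectral distribution}
\label{app:room}

In this appendix, we prove Eqs.~(\ref{room}) and (\ref{tame}). Since $A^{-1}\in\mathcal C(M,0,1)$, the $y_j$ have a density proportional to
\begin{equation}
\prod_{i<j}|y_i-y_j|\prod_j(1+y_j^2/M^2)^{-(M+1)/2},
\end{equation}
and the angles $2\arctan(y_j/M)$ are the eigenphases of the COE of size $M$~\cite{brouwer}. The mean density of the $y_j$ is thus $\pi^{-1}(1+y^2/M^2)^{-1}$. We also use that the two-level correlation function of the COE, in units of the mean spacing, is bounded uniformly in $M$~\cite{mehta}.

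Call a level inner if $|y_j|\le7m$ and outer otherwise, and let $\nu$ be the number of inner levels. For $M\ge7m$, we have $\langle\nu\rangle\ge7m/\pi>2m$, while $\langle\nu^2\rangle$ is bounded. The Paley-Zygmund inequality gives $\mathrm{Prob}(\nu\ge m)\ge2p$, with $p>0$ depending only on $m$.

The sum $\sum_jy_j^{-2}$ is bounded in probability, uniformly in $M$. Indeed, the interval $[-s,s]$ contains a level with probability at most $2s/\pi$, and the levels outside it contribute at most $2/(\pi s)$ on average. The sum $\sum_jy_j^{-1}$ is bounded in probability as well. To see this, note that $A_{11}$ is a standard Cauchy variable, and that at fixed spectrum it has mean $\sum_jy_j^{-1}$ and variance at most $2\sum_jy_j^{-2}$. The inner levels contribute at most $(\nu\sum_jy_j^{-2})^{1/2}$ to this mean, in modulus. Consequently, there is an integer $C$, depending only on $m$, such that the event
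\begin{equation}
m\le\nu\le C,\qquad\Big|\sum_{\rm outer}y_j^{-1}\Big|\le C,\qquad\sum_{\rm outer}y_j^{-2}\le C
\label{event}
\end{equation}
has probability at least $p$. This event depends only on the outer levels.

Given outer levels which satisfy (\ref{event}), the inner ones have a density proportional to $\prod_{i<j}|y_i-y_j|\prod_j\lambda(y_j)$ on $[-7m,7m]^\nu$, where
\begin{equation}
\lambda(y)=(1+y^2/M^2)^{-(M+1)/2}\prod_{\rm outer}(1-y/y_j).
\end{equation}
The inequality $\ln(1-v)\le-v$ gives $\lambda\le e^{7mC}$ on $[-7m,7m]$. The inequality $\ln(1-v)\ge-v-v^2$, valid for $|v|\le1/2$, gives $\lambda\ge e^{-9-12C}$ on $[-3,3]$. Hence the normalized conditional density is at least $c\prod_{i<j}|y_i-y_j|$ on $[-3,3]^\nu$, with $c>0$ depending only on $m$.

Fix disjoint compact intervals $I'_1,\dots,I'_C$ in $[2,3]$. The conditional density is bounded below by a positive constant on $I_1\times\dots\times I_m\times I'_1\times\dots\times I'_{\nu-m}$. We take for $\eta$ the outer levels, conditioned on (\ref{event}), together with one independent uniform point in each of $I'_1,\dots,I'_{\nu-m}$. Its distribution $\rho_M$ satisfies Eq.~(\ref{room}), and Eq.~(\ref{tame}) holds with $C_0=2C$.

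\section{Evaluation of the determinant}
\label{app:det}

In this appendix, we derive Eq.~(\ref{master}). Let $z_1,\dots,z_{n+1}$ be the roots of $p_J$, and let $z_0=0$. None of these points lies in an interval $I_j$. By Eq.~(\ref{fJ}),
\begin{equation}
\frac{f_J'}{f_J}=\sum_{a=0}^{n+1}\frac{s_a}{y-z_a},\qquad s_0=\frac{n+1}2,\qquad s_1=\dots=s_{n+1}=-\frac12 .
\end{equation}
Since $\sum_as_a=0$, the difference between $y^lf_J'/f_J$ and $\sum_as_az_a^l/(y-z_a)$ is a polynomial of degree at most $l-2$. For $l\le n+1$, it is a combination of $1,y,\dots,y^{n-1}$.

We extract $f_J(y_j)$ from the $j$th column of $\det[(L_if_J)(y_j)]$, and use the first $n$ rows to remove these polynomials. The last $n+2$ rows become the product of the matrix $(s_az_a^l)$ and the matrix $(1/(y_j-z_a))$. Writing $\mathcal V$ for the Vandermonde determinant, we have $\det(s_az_a^l)=\mathcal V(z)\prod_as_a$. What remains is the Cauchy-Vandermonde determinant
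\begin{equation}
\det\Big[1,y_j,\dots,y_j^{n-1},\frac1{y_j-z_0},\dots,\frac1{y_j-z_{n+1}}\Big]=\pm\frac{\mathcal V(y)\mathcal V(z)}{\prod_{j,a}(y_j-z_a)},
\end{equation}
whose sign depends only on $n$. Finally, $\mathcal V(z)^2=p_J(0)^2\disc(p_J)$ and $\prod_a(y-z_a)=y^{n+2}/f_J(y)^2$. Therefore
\begin{equation}
\det[(L_if_J)(y_j)]=\pm\frac{n+1}{2^{n+2}}\;p_J(0)^2\disc(p_J)\;\mathcal V(y)\prod_{j=1}^m\frac{f_J(y_j)^3}{y_j^{\,n+2}} .
\end{equation}
The product $\mathcal V(y)\prod_jy_j^{-n-2}$ has a constant sign on $I_1\times\dots\times I_m$. The left side of Eq.~(\ref{master}) equals $\varepsilon D[f_J]\Phi_M(J)$, so that Eq.~(\ref{D}) gives the result.

\section{The sixth moment of the delay-times}
\label{app:six}

In this appendix, we prove Eq.~(\ref{six}). The letter $c$ stands for non-zero constants which do not depend on $M$, $\kappa$ or $\kappa'$.

\subsection{Reduction to a differential operator}

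The last two factors of Eq.~(\ref{master}) form the characteristic function of a random pair $(X_*,Y_*)$. This pair is built as $(\hat X,\hat Y)$, from a spectrum drawn from $\omega(dy)\rho_M(d\eta)$ in which each of the eight levels $y_j$ is counted three times. Since $p_J(0)=-4\det J_2$, Fourier inversion gives
\begin{equation}
\delta\langle F(\hat X,\hat Y)\rangle=c\left\langle[\Pi(-i\partial_X,-i\partial_Y)F](X_*,Y_*)\right\rangle,\qquad\Pi(J_1,J_2)=(\det J_2)^2\disc(p_J).
\label{operator}
\end{equation}
The matrix derivatives are normalized by $\partial_Xe^{\tr JX}=Je^{\tr JX}$. Both measures have moments of all orders. A cutoff therefore extends Eq.~(\ref{operator}) to smooth functions $F$ which are polynomially bounded together with their derivatives. We apply it to
\begin{equation}
F=\tr[R(Y-\kappa X+\kappa')]^6=\tr(RY)^6+\text{terms of lower degree in }Y .
\end{equation}

We need the terms of $\Pi$ of lowest degree in $J_2$. Take generic $J_1,J_2$, replace $J_2$ by $sJ_2$ in $p_J(y)=\det(y^2-2iJ_1y-2iJ_2)$, and let $s\to0$. Two roots tend to the eigenvalues of $2iJ_1$. The other two are, to first order, $s$ times the roots of the quadratic polynomial $\det(J_1y+J_2)$. Multiplying the squared differences of the roots, we find
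\begin{gather}
\Pi(J_1,J_2)=-2^{10}\,q(J_1)\,\beta(J_1,J_2)+\text{terms of degree at least 7 in }J_2,\\
q(J)=(\det J)^2\left[(\tr J)^2-4\det J\right],\qquad\beta(J_1,J_2)=(\det J_2)^2\disc_y\det(J_1y+J_2).
\end{gather}
The polynomial $q$ is positive almost everywhere, and $\beta$ is homogeneous of degree six in $J_2$. Only the action of $q\beta$ on $\tr(RY)^6$ survives in Eq.~(\ref{operator}). In particular, $\kappa$ and $\kappa'$ disappear.

Let $Y$ have diagonal entries $r_0\pm r_1$ and off-diagonal entry $r_2$, and let $j_0,j_1,j_2$ be the same coordinates for $J$. With $\partial_a=\partial/\partial r_a$, $r^2=r_1^2+r_2^2$ and $\Box=\partial_0^2-\partial_1^2-\partial_2^2$, we have
\begin{gather}
\beta(J,\partial_Y)=\tfrac1{16}\left[(j_0\partial_0-j_1\partial_1-j_2\partial_2)^2-(\det J)\,\Box\right]\Box^2,\\
\tr Y^6=2(r_0^6+15r_0^4r^2+15r_0^2r^4+r^6),\qquad\Box^2\tr Y^6=-48(5r_0^2+r^2).
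\end{gather}
It follows that
\begin{equation}
\beta(J,\partial_Y)\tr Y^6=-12(j_0^2+2j_1^2+2j_2^2)=-3\left[3(\tr J)^2-8\det J\right].
\label{definite}
\end{equation}
The substitution $J_l\to R^{1/2}J_lR^{1/2}$ multiplies $\beta$ by $(\det R)^4$. Changing the variable $Y$ to $R^{1/2}YR^{1/2}$, we thus obtain $\beta(J,\partial_Y)\tr(RY)^6=-3u(X,J)$, where
\begin{equation}
u(X,J)=(\det R)^4\left[3(\tr R^{-1}J)^2-8\det(R^{-1}J)\right].
\end{equation}
By Eq.~(\ref{definite}), $u$ is a positive definite quadratic form in $J$. Its coefficients are $(\det R)^2$ times polynomials in the entries of $R$. They have bounded derivatives in $X$. They are also integrable, because $\|R\|\le1$ and $(\det R)^{3/2}$ is proportional to the density of $\mathcal C(2,0,1)$.

The remaining derivatives $\partial_X$ act on these coefficients. Parseval's formula gives
\begin{gather}
\delta\langle\hat\tau_1^6+\hat\tau_2^6\rangle=c\int dJ\;q(J)\,\Phi_M(J,0)\,\zeta(J)\int dX\,u(X,J)\,e^{-i\tr JX},
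\label{parseval}\\
\zeta(J)=\int\omega(dy)\prod_{j=1}^8\det(1-2iJ/y_j)^{-3/2}.
\end{gather}
Since $|y_j|\le1$, we have $|\zeta(J)|\le(1+4|J|^2)^{-6}$. The integrand in $J$ is therefore bounded by a constant times $|J|^8(1+4|J|^2)^{-6}$, which is integrable in three dimensions. This justifies Eq.~(\ref{parseval}) and the two limits taken below.

\subsection{Choice of the intervals}

Let $u_0(J)=\int dX\,u(X,J)$, which is positive for $J\neq0$. We start from intervals centered at $\pm\frac15,\pm\frac25,\pm\frac35,\pm\frac45$, and call $\zeta_0$ the corresponding function $\zeta$. As the intervals shrink, $\zeta_0(J)$ tends to the positive function $\prod_{j=1}^4\det(1+100J^2/j^2)^{-3/2}$. We can thus fix their lengths so that
\begin{equation}
\mathcal I=\int dJ\,q(J)\,u_0(J)\,\zeta_0(J)\ne0 .
\end{equation}

We then contract the intervals towards the origin by a factor $\theta\in(0,1)$, replacing $\varphi_j(y)$ by $\theta^{-1}\varphi_j(y/\theta)$. By Eq.~(\ref{omega}), this gives $\zeta(J)=\zeta_0(J/\theta)$. After the substitution $J\to\theta J$, the integral in Eq.~(\ref{parseval}) equals $\theta^{11}$ times
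\begin{equation}
\int dJ\;q(J)\,\Phi_M(\theta J,0)\,\zeta_0(J)\int dX\,u(X,J)\,e^{-i\theta\tr JX}.
\end{equation}
By Eq.~(\ref{PhiM}) and dominated convergence, this tends to $\mathcal I$ as $\theta\to0$, uniformly in $M$. We fix $\theta$ so that its modulus is at least $|\mathcal I|/2$ for all large $M$. This proves Eq.~(\ref{six}).

\end{document}
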